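# The Symmetric Perceptron: Metastable States as Sum-of-Squares Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the teacher-student symmetric binary Perceptron with Gaussian patterns at zero temperature. In the hard phase, its replica solution has a metastable branch with overlap $R_*<1$, although the posterior is concentrated on the teacher. We prove that this branch exists as a pseudo-distribution at every fixed level of the sum-of-squares hierarchy. The pseudo-distribution has binary weights and satisfies every label. Up to an arbitrarily small tolerance, it has overlap $R_*$ and reproduces the teacher's value of any fixed finite list of polynomial losses and spectral statistics. With random labels, the second-order line is the exact threshold for refutation by these constraints, at every fixed level. Without the statistics we obtain the exact refutation threshold of the storage problem, which is infinite at $\kappa=1$. The main tool is a deterministic theorem that lifts an incoherent Gram matrix to a pseudo-distribution of any fixed degree with prescribed one-site laws.

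## I. Introduction

The binary Perceptron is a basic example of a learning problem in which the data determine the answer before any known efficient algorithm finds it. Its symmetric version was first studied as a storage problem [2]. Catania, Decelle and Korpe [1] map its teacher-student phase diagram, which contains a second-order line, a first-order line and a spinodal. The zero-temperature equilibrium free energy is rigorously known [3].

The algorithmic predictions, however, rest on the *metastable* branch of the replica solution. Beyond the first-order line, this branch does not describe the posterior. We ask what object it does describe, and whether it obstructs methods stronger than message passing.

We answer with the sum-of-squares (SoS) hierarchy of semidefinite relaxations. For Gaussian patterns, we show that the branch is a feasible point at every fixed level. This remains true when the relaxation is told the teacher's value, up to a small tolerance, of finitely many polynomial losses and spectral statistics. Hence no fixed level can deduce from these constraints that a student does better than message passing.

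Optimality of message passing among low-degree polynomials is studied in [4, 5], but such results do not imply SoS lower bounds. Adding statistics of the planted model to a relaxation is the idea of Banks, Mohanty and Raghavendra [6], whose lower bound for the block model has degree two in the hidden variables. Higher-degree lower bounds for related Gaussian problems were proved by pseudo-calibration. They cover a Boolean vector in a random subspace [7] and non-Gaussian component analysis [8], where all coordinates have the same target law.

Deterministic liftings of Boolean Gram matrices are known to degree four [9, 10]. Kunisky [11] used sums over forests to reach degree six, and all fixed degrees when the rank is nearly full. A metastable state needs low rank, arbitrary degree and a different law at each site. Our lifting theorem provides all three. To our knowledge, the results below are the first SoS lower bounds of arbitrary fixed degree that reach the message-passing thresholds of a Perceptron.

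Section II defines the model and the relaxation. Section III states the teacher-student result and the lifting theorem, and Section IV treats random labels. Appendix A proves the lifting theorem, Appendix B builds its input from a Gaussian matrix, and Appendix C completes the proofs.

## II. Definition of the model

The teacher $w_0$ is uniform on $\{\pm1\}^N$. The $M\times N$ pattern matrix $X$ has independent $\mathcal N(0,1/N)$ entries, and $M/N\to\alpha>0$. For a margin $\kappa>0$ the labels are $\sigma_\mu=\operatorname{sign}(\kappa-|(Xw_0)_\mu|)$. A student $w\in\{\pm1\}^N$ fits the data if
$$\sigma_\mu\big(\kappa^2-(Xw)_\mu^2\big)\ge0\quad\text{for all }\mu. \tag{1}$$
"Whp" means with probability tending to one as $N\to\infty$.

Let $X_\pm$ consist of the rows with label $\pm1$. A *statistic* is a polynomial of one of the forms
$$S(w)=\frac1M\sum_\mu V\big((Xw)_\mu,\sigma_\mu\big),\qquad S(w)=\frac1N\,w^TA(X)\,w .$$
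In a *loss statistic*, $V(\cdot,\pm1)$ are fixed polynomials. In a *spectral statistic*, $A(X)$ is a fixed symmetric noncommutative polynomial in $X_+^TX_+$ and $X_-^TX_-$. The value $S(w_0)$ converges in probability to a constant $S_*$, by the law of large numbers or by Wick's formula.

Consider a list of polynomial inequalities $g_j\ge0$ that includes (1). A *level-$D$ pseudo-student* satisfying them is a linear functional $\tilde{\mathbb E}$ on polynomials modulo $w_i^2=1$ such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}[g_{j_1}\cdots g_{j_r}\,p^2]\ge0\qquad(0\le r\le D,\ \deg p\le D).$$
If one exists, the inequalities have no SoS refutation of that level. A bound $|f|\le\eta$ stands for the two inequalities $\eta\pm f\ge0$.

We next recall the Bayes-optimal saddle-point equations of [1, 3]. Let $W$ be a uniform sign, and let $B_t$ and $\omega_t$ be independent Brownian motions. Put $g=\omega_1$, $\sigma=\operatorname{sign}(\kappa-|g|)$ and
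$$h_{\hat R}=\hat RW+B_{\hat R},\qquad u_R=\frac{\mathbb E[g\mid\omega_R,\sigma]-\omega_R}{1-R}.$$
With $\psi(\hat R)=\mathbb E\tanh^2h_{\hat R}$ and $\phi(R)=\mathbb Eu_R^2$, the equations read $R=\psi(\hat R)$ and $\hat R=\alpha\phi(R)$. Set
$$\mathcal F=\alpha\,\phi\circ\psi,\qquad \hat R_*=\inf\{\hat R>0:\mathcal F(\hat R)<\hat R\},\qquad R_*=\psi(\hat R_*),$$
with $R_*=1$ if the set is empty. This is the overlap that message passing reaches from a small initial bias. The branch melts when $R_*$ jumps to one.

Both $\tanh h_{\hat R}$ and $u_R$ are martingales, the latter once $\sigma$ is added to the filtration. Their quadratic variations give
$$\mathcal F'(\hat R)=\alpha\;\mathbb E\Big(\frac{1-\tanh^2h_{\hat R}}{1-R}\Big)^2\;\mathbb E\Big(1-\frac{\operatorname{Var}(g\mid\omega_R,\sigma)}{1-R}\Big)^2>0,\qquad R=\psi(\hat R). \tag{2}$$
In particular $\mathcal F(0)=0$ and $\mathcal F'(0)=\alpha/\alpha_c^{(2)}$, where
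$$\alpha_c^{(2)}=\frac{\pi e^{\kappa^2}}{2\kappa^2}\operatorname{erf}(\kappa/\sqrt2)\operatorname{erfc}(\kappa/\sqrt2)$$
is the second-order line of [1]. So $R_*=0$ below this line and $R_*>0$ above it.

## III. The metastable branch as a pseudo-student

### A. The teacher-student problem

**Theorem 1.** *Let $\alpha,\kappa$ be such that $R_*<1$. Fix $D$, $\eta>0$ and finitely many statistics. Whp there is a level-$D$ pseudo-student that satisfies*
$$|w\cdot w_0/N-R_*|\le\eta,\qquad |S(w)-S(w_0)|\le\eta\ \text{ for each of these statistics}.$$

For example, take balanced labels, $\kappa\approx0.674$. The teacher is identifiable from $\alpha=1$, the second-order line is at $\alpha\approx1.36$, and melting occurs at $\alpha\approx1.57$ [3]. Theorem 1 realizes the paramagnetic state on the first of these two intervals and the sub-optimal state on the second.

### B. The lifting step

The proof first matches two moments at every weight and every pattern. This is where the stability condition $\mathcal F'<1$ enters. The next theorem shows that higher moments impose no further condition.

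**Theorem 2.** *Fix $D$ and $K$. Let $\gamma_1,\dots,\gamma_n$ be unit vectors in $\mathbb R^k$, $k\le n$. Put $C_{ij}=\gamma_i\cdot\gamma_j$ for $i\ne j$ and $C_{ii}=0$. Assume that, as $n\to\infty$,*
$$\sum_i\gamma_i\gamma_i^T\preceq KI,\qquad \max_{i,j}|C_{ij}|\le n^{-1/2+o(1)},\qquad \big\|(C_{ij}^2-1/k)_{ij}\big\|_{\rm op}\to0. \tag{3}$$
*Let $\nu_i$ be laws on $[-K,K]$ with mean zero, variance one and density at most $K$. Write $x_i=\gamma_i\cdot v$. A* multiplier *is a product $g=\prod_{i\in S}g_i(x_i)$ with $|S|\le D$, where $g_i$ has degree at most $D$, has coefficients bounded by $K$, and is at least $1/K$ on the support of $\nu_i$.*

*For large $n$ there is a linear functional on $\mathbb R[v]$, with $\tilde{\mathbb E}1=1$, such that the following hold uniformly over multipliers $g$ and polynomials $p$ of degree at most $D$.*

*(a) $\tilde{\mathbb E}[gp^2]\ge0$.*

*(b) $\tilde{\mathbb E}[gF^2p^2]\le o(1)\,\tilde{\mathbb E}[gp^2]$ for every $F=n^{-1}\sum_ic_if_i(x_i)$. Here $\sum c_i^2\le Kn$, each $f_i$ has degree at most $D$ and coefficients bounded by $K$, and $\int f_i\,d\nu_i=0$.*

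The ratio $k/n$ may be an arbitrarily small constant. The functional is built from the Legendre transform of a Thouless–Anderson–Palmer free energy. This is a sum over trees, as in [11]. The key step is to use mean values rather than external fields as coordinates. In these coordinates, all terms that couple two sites are small in operator norm.

## IV. Random labels

Now let the labels be i.i.d. and independent of $X$, with $\mathbb P(\sigma_\mu=1)=p_+$.

### A. The second-order line

**Theorem 3.** *Let $p_+=\operatorname{erf}(\kappa/\sqrt2)$, as for a teacher.*

*(a) Let $\alpha<\alpha_c^{(2)}$. For any fixed $D$, $\eta>0$ and finite list of statistics, whp there is a level-$D$ pseudo-student with $|S(w)-S_*|\le\eta$ for each of them.*

*(b) Let $\alpha>\alpha_c^{(2)}$. There are a spectral statistic and $\eta>0$ for which whp no such pseudo-student exists at level one.*

Part (b) follows from known results on spectral methods [12, 13]. Part (a) shows that no fixed level improves on them.

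### B. The storage problem

**Theorem 4.** *Let $p_+\in[0,1]$ and*
$$\alpha_{\rm ref}=\big[p_+(1-\kappa)_+^2+(1-p_+)(\kappa-1)_+^2\big]^{-1}\in(0,\infty].$$
*If $\alpha<\alpha_{\rm ref}$, then for each fixed $D$ whp there is a level-$D$ pseudo-student for (1). If $\alpha>\alpha_{\rm ref}$, whp there is none at level one.*

The cases $p_+=1$ and $p_+=0$ are the rectangular and u-shaped Perceptrons of [2]. At $\kappa=1$, no fixed level refutes the storage problem at any finite density. This theorem needs only two-point laws, so the main result of [7] could replace Theorem 2 in its proof.

## V. Conclusions

For Gaussian patterns, the metastable branch of the zero-temperature replica solution is a point of every fixed-level SoS relaxation considered here. With random labels, raising the level moves neither of the two refutation thresholds.

These results concern a hierarchy of certificates. They are not lower bounds against all efficient algorithms, and we prove no converse to Theorem 1 at the spinodal. Natural next steps are $\pm1$ patterns, levels that grow with $N$, and the full family of local statistics in the sense of [6]. Theorem 2 is deterministic, so Gaussianity is used only to construct its input.

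## Appendix A: Proof of the lifting theorem

Notation in this appendix is local to it. Taking the trace in (3) gives $k\ge n/K$.

### A1. Kernels

Give polynomials on $\mathbb R^k$ the inner product $\langle p,q\rangle=p(\partial)q(0)$, with norm $|p|$. A *kernel* is a formal power series $F(m,m')$ in two vectors of $\mathbb R^k$. It defines the bilinear form
$$F[p,q]=p(\partial_m)q(\partial_{m'})F(0,0).$$
The kernel $e^{m\cdot m'}$ gives the inner product itself.

Write $F=O(\epsilon)$ if this form has norm $O(\epsilon)$ on polynomials of each fixed degree. The symbol $\tilde O$ allows a factor $n^{o(1)}$. These norms are comparable to the operator norms of the coefficient tensors, so $O(\epsilon)O(\epsilon')=O(\epsilon\epsilon')$.

Put $m_i=\gamma_i\cdot m$, $\partial_i=\gamma_i\cdot\nabla_m$ and $T=|m|^2/\sqrt k$, with primes for $m'$. Then $m_i$, $T$ and $m\cdot m'$ are $O(1)$. Multiplication by $m_i$ is adjoint to $\partial_i$, and $\sum_i|\partial_ip|^2\le K\deg(p)|p|^2$. By Cauchy–Schwarz, if $F_i=O(\epsilon_i)$ uniformly in $i$, then
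$$\sum_im_im_i'F_i=O(\max_i\epsilon_i),\qquad\sum_im_iF_i=O\Big(\big(\textstyle\sum_i\epsilon_i^2\big)^{1/2}\Big). \tag{A1}$$

Call a family $(\phi_i)$ *tame* if, apart from boundedly many members that are $O(1)$,
$$\phi_i=m_im_i'\,O(1)+m_i\tilde O(n^{-1/2})+m_i'\tilde O(n^{-1/2})+\tilde O(n^{-1}).$$
By (A1) and the triangle inequality,
$$(\phi_i)\text{ tame and }\eta_i=\tilde O(n^{-1/2})\quad\Longrightarrow\quad\sum_i\phi_i\eta_i=\tilde O(n^{-1/2}). \tag{A2}$$

### A2. The functional

Let $I_i$ be the Taylor series of the Cramér function of $\nu_i$. Then $U_i(r)=I_i(r)-r^2/2$ starts at order three. Let $W_\tau$ be the formal Legendre transform of
$$\mathcal A_\tau(u)=\tfrac{1+\tau}2|u|^2+\sum_iU_i(\gamma_i\cdot u),$$
and define $\tilde{\mathbb E}_\tau$ by $\tilde{\mathbb E}_\tau e^{s\cdot v}=e^{W_\tau(s)}$.

Let $\ell_i(r,x)=e^{I_i'(r)(x-r)+I_i(r)}$ be the density of the tilt of $\nu_i$ with mean $r$. For $g=\prod_{i\in S}g_i(x_i)$, with $g_i=1$ outside $S$, put
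$$Q_i(r,r')=\int g_i(x)\ell_i(r,x)\ell_i(r',x)\,d\nu_i(x),\qquad\mathcal Q=e^{m\cdot m'}\prod_ie^{-m_im_i'}Q_i(m_i,m_i').$$
For $i\notin S$ we have $Q_i(r,0)=1$ and $\partial_{r'}Q_i(r,0)=r$. Hence
$$\log Q_i(r,r')-rr'\ \text{ is divisible by }r^2r'^2\qquad(i\notin S). \tag{A3}$$
In particular $\mathcal Q=O(1)$.

**Lemma 5.** *Let $\tau=O(n^{-1/2})$ and $|S|=O(1)$. Let the $g_i$ be any polynomials of bounded degree and coefficients. With $s=\nabla\mathcal A_0(m)$ and $s'=\nabla\mathcal A_0(m')$,*
$$\tilde{\mathbb E}_\tau\big[g\,e^{(s+s')\cdot v}\big]\,e^{-W_0(s)-W_0(s')}=e^{-\tau(|m|^2+|m'|^2)/2}\,\mathcal Q+\tilde O(n^{-1/2}).$$

*Proof.* Introduce formal variables $z_i$ for $i\in S$, and set $z_i=0$ otherwise. Estimates are taken coefficientwise in $z$. The left side equals $\prod_{i\in S} g_i(\partial_{z_i})e^Y$ at $z=0$, where
$$Y=W_\tau\Big(s+s'+\sum_i z_i\gamma_i\Big)-W_0(s)-W_0(s').$$
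Write $u=m+m'+\delta$ in the Legendre transform, with $u_i=\gamma_i\cdot u$ and $\delta_i=\gamma_i\cdot\delta$. Then $Y$ is the stationary value in $\delta$ of
$$m\cdot m'-\tfrac12|\delta|^2-\tfrac\tau2|u|^2+\sum_i\Phi_i(\delta_i),$$
where
$$\Phi_i=U_i'(m_i)(m_i'+\delta_i)+U_i'(m_i')(m_i+\delta_i)-U_i(u_i)+U_i(m_i)+U_i(m_i')+z_iu_i .$$

Put $\phi_i=\Phi_i'(\delta_i)$. Stationarity says $\delta+\tau u=\sum_j\gamma_j\phi_j$. Therefore $\delta_i=\phi_i+\eta_i$, with
$$(1+\tau)\eta_i=(C\phi)_i-\tau(m_i+m_i'+\phi_i), \tag{A4}$$
and completing the square gives
$$Y=m\cdot m'+\sum_i\Phi_i-\frac{\tau|m+m'|^2+\sum_i\phi_i^2+\sum_i\phi_i(C\phi)_i}{2(1+\tau)} . \tag{A5}$$

Solve $\phi_i=\Phi_i'(\phi_i+\eta_i)$ as a power series in $(m_i,m_i',z_i,\eta_i)$. It equals $z_i$ plus terms of order at least two. For $i\notin S$ it vanishes when $\eta_i=m_i=0$ and when $\eta_i=m_i'=0$. So $(\phi_i)$ is tame whenever $\eta_i=\tilde O(n^{-1/2})$.

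The part of $\phi_i$ of total degree $d$ involves only parts of $\eta_i$ of lower degree. Induction on $d$, using (A2) and (A4), now shows that $\eta_i$ and $(C\phi)_i$ are $\tilde O(n^{-1/2})$ and that $(\phi_i)$ is tame.

Regard $\Psi_i=\Phi_i-\phi_i^2/2$ as a series in $\eta_i$. Its derivative is $\phi_i$, so $\Psi_i-\Psi_i|_{\eta_i=0}$ is $\eta_i$ times a tame family. The value at $\eta_i=0$ is that of the problem with one site and $\tau=0$:
$$\Psi_i|_{\eta_i=0}=\log\int e^{z_ix}\ell_i(m_i,x)\ell_i(m_i',x)\,d\nu_i-m_im_i' .$$
Apply (A2) to this remainder, to $\sum\phi_i(C\phi)_i$ and to $\sum\phi_i(\tau\phi_i)$. Then (A5) becomes
$$Y=m\cdot m'+\sum_i\Psi_i|_{\eta_i=0}-\tfrac\tau2(|m|^2+|m'|^2)+\tilde O(n^{-1/2}).$$
All terms are $O(1)$. Exponentiate and differentiate in $z$. ∎

### A3. Positivity

Let $T^*=\Delta/\sqrt k$ be the adjoint of multiplication by $T$.

**Lemma 6.** *There are $c_0,C_0>0$, depending only on $D$ and $K$, such that for large $n$, every multiplier $g$ and every $p$ of degree at most $D$,*
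$$\mathcal Q[p,p]\ge c_0|p|^2-C_0|T^*p|^2 .$$

*Proof.* Identities below are taken modulo terms of degree above $D$ in either variable.

The coefficient of $r^j$ in $\ell_i(r,x)$ is a polynomial in $x$ with leading term $x^j/j!$. Thus the matrix of $Q_i$ in the basis $r^j/\sqrt{j!}$ is uniformly positive definite. So is the matrix of
$$Q_i^t=(1-t)e^{rr'}+tQ_i,\qquad 0\le t\le1 .$$
Let $\mathcal Q^t$ be the corresponding kernel on $\mathbb R^k$. Property (A3) still holds for $Q_i^t$.

Let $B_i$ be the lower triangular Cholesky factor of $Q_i^t$, and put $\Lambda_i=\dot B_iB_i^{-1}$. Then $\dot Q_i^t=(\Lambda_i+\Lambda_i')Q_i^t$, where the prime denotes action on $r'$. Since $\Lambda_i$ does not lower degrees, it has the form
$$\Lambda_i=\sum_{q\le j\le D}\lambda^i_{jq}\,r^j\partial_r^q$$
with bounded coefficients. For $i\notin S$ it kills $1$ and $r$, so only $q\ge2$ occurs. Define
$$\lambda_i(r)=\sum_j\lambda^i_{j2}r^j,\qquad H=k^{-1/2}\sum_{i\notin S}\lambda_i(m_i),\qquad\Lambda=\sum_{i,j,q}\lambda^i_{jq}m_i^j\partial_i^q-HT^* .$$
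By (A1), $H$ and $\Lambda$ are bounded. We claim that
$$\Lambda\mathcal Q^t=\Big(\sum_i\frac{\Lambda_iQ_i^t}{Q_i^t}(m_i,m_i')-HT'\Big)\mathcal Q^t+o(1). \tag{A6}$$

To prove this, let $\rho_j=\log Q_j^t-rr'$. Then
$$\partial_i^q\log\mathcal Q^t=\partial_r^q\log Q_i^t+e_{iq},\qquad e_{iq}=\sum_jC_{ij}^q\,\partial_r^q\rho_j .$$
By (A1) and (A3), $e_{i1}=\tilde O(n^{-1/2})$ and $e_{iq}=\tilde O(n^{(1-q)/2})$ for $q\ge2$. More precisely,
$$e_{i2}=\sum_{j\notin S}C_{ij}^2\,\beta_j(m_j')+\tilde O(n^{-1}),\qquad\beta_j=\partial_r^2\rho_j(0,\cdot).$$

For $i\notin S$, every $r$-derivative of $\log Q_i^t$ is divisible by $m_i'$. Faà di Bruno's formula therefore gives, for $q\ge2$,
$$\frac{\partial_i^q\mathcal Q^t}{\mathcal Q^t}=\frac{\partial_r^qQ_i^t}{Q_i^t}+\mathbf 1_{q=2}\,e_{i2}+m_i'\tilde O(n^{-1/2})+\tilde O(n^{-1}).$$
Multiply by $\lambda^i_{jq}m_i^j$ and sum. By (A1) the last two terms contribute $o(1)$. So do the errors at the sites of $S$. By the third condition in (3), the terms $e_{i2}$ contribute $Hk^{-1/2}\sum_{j\notin S}\beta_j+o(1)$.

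On the other hand, (A1) gives
$$\frac{\Delta\mathcal Q^t}{\mathcal Q^t}=|\nabla\log\mathcal Q^t|^2+\Delta\log\mathcal Q^t=|m'|^2+\sum_{j\notin S}\beta_j(m_j')+O(1).$$
The sums of the $\beta_j$ cancel in $\Lambda\mathcal Q^t$, which proves (A6). Consequently
$$\dot{\mathcal Q}^t=(\Lambda+\Lambda')\mathcal Q^t+(HT'+TH')\mathcal Q^t+o(1). \tag{A7}$$

Next, the commutator $[\Lambda,T]$ is $O(n^{-1/2})$. Indeed,
$$[\partial_i^q,|m|^2]=2qm_i\partial_i^{q-1}+q(q-1)\partial_i^{q-2},\qquad[\Delta,|m|^2]=2k+4m\cdot\nabla .$$
For $i\notin S$, the terms without a derivative cancel between $\partial_i^2$ and $\Delta/k$. What remains of $[\Lambda,|m|^2]$ is bounded by (A1).

Solve $\dot p_t=-\Lambda^*p_t$ with $p_1=p$. The degree stays at most $D$. Gronwall's inequality gives $|p_t|\asymp|p|$ and $|T^*p_t|\le C|T^*p|+o(1)|p|$. By (A7),
$$\Big|\frac d{dt}\mathcal Q^t[p_t,p_t]\Big|\le C|p|\,|T^*p|+o(1)|p|^2 .$$
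Since $\mathcal Q^0[p_0,p_0]=|p_0|^2$, the lemma follows. ∎

*Proof of Theorem 2.* Take $L=DC_0/c_0$. In the following sum, each negative term from Lemma 6 is absorbed by the next positive one:
$$(e^{LTT'}\mathcal Q)[p,p]=\sum_{j\le D/2}\frac{L^j}{j!}\mathcal Q[T^{*j}p,T^{*j}p]\ge c_0|p|^2 .$$
Let $Z$ be a finitely supported variable with the first $D$ moments of a standard Gaussian. Define $\tilde{\mathbb E}$ as the average of $\tilde{\mathbb E}_\tau$ over $\tau=2\sqrt{L/k}\,Z$. Put
$$\mathcal E(m,v)=\exp\big(s\cdot v-W_0(s)-LT^2/2\big),\qquad s=\nabla\mathcal A_0(m).$$
Lemma 5 gives, up to degree $D$ in each variable,
$$\tilde{\mathbb E}[g\,\mathcal E(m,v)\mathcal E(m',v)]=e^{LTT'}\mathcal Q+o(1). \tag{A8}$$
The map $p\mapsto\hat p=p(\partial_m)\mathcal E(0,v)$ preserves leading terms, so it is a bijection on polynomials of degree at most $D$. Since $\tilde{\mathbb E}[g\hat p^2]\ge c_0|p|^2/2$, part (a) follows.

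For (b), expand $F^2$. Take distinct $i,j\notin S$. Inserting $f_i(x_i)f_j(x_j)$ in (A8) multiplies the main term by $\theta_i\theta_j$. Here $\theta_i$ is a series in $(m_i,m_i')$, and its constant term is $\int f_i\,d\nu_i=0$. By (A1), $n^{-1}\sum c_i\theta_i=O(n^{-1/2})$.

The remaining pairs have bounded kernels and total weight $n^{-2}\sum|c_ic_j|=o(1)$. Hence $\tilde{\mathbb E}[gF^2\hat p^2]=o(1)|p|^2$, and (b) follows from the lower bound in (a). ∎

## Appendix B: From a Gaussian matrix to a pseudo-student

Let $G$ be an $M\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, and let $n=N+M$. Partition the weights and the patterns into $J$ *blocks* in total, each with a positive limiting proportion. The partition is independent of $G$, and labels are constant on pattern blocks.

For $x\in\mathbb R^N$, let $q_j(x)$ be the mean square of the vector $(x,Gx)\in\mathbb R^n$ on block $j$. For each spectral statistic in our list, let $q_A(x)=x^TA(G)x/N$.

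A target $\theta=(\theta_j,\theta_A)$ is *attainable* if the following holds. For each $\eta>0$ there is $\delta>0$ such that, whp, every subspace of codimension at most $\delta N$ contains an $x$ with $|q(x)-\theta|\le\eta$. Attainable targets form a convex cone, because vectors that are orthogonal for all the forms can be added.

Call $\theta$ *regular* if it is attainable and a neighbourhood of $(\theta_j)$ is attainable for the block forms alone.

### B1. A Gaussian teacher

Let $a\in\mathbb R^N$ and $b\in\mathbb R^M$ have independent centred Gaussian coordinates, with variance $\theta_j>0$ on block $j$. Denote these variances by $v_i$ and $s_\mu$, and let $\bar v$ be the average of the $v_i$. Put
$$G'=G+\frac{(b-Ga)a^T}{|a|^2},\qquad\theta_A=\lim\frac{a^TA(G')a}N,$$
$$\lambda=\lim\ \frac1N\sum_i\Big(\frac{v_i}{\bar v}\Big)^2\cdot\frac1N\sum_\mu\Big(1-\frac{s_\mu}{\bar v}\Big)^2 .$$

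**Lemma 7.** *If $\lambda<1$, then $\theta$ is regular. Moreover $a\cdot y=o(N)$ in probability for every function $y$ of $G'$ with $|y|=O(\sqrt N)$.*

*Proof.* Rescale so that $\bar v=1$. Write $\langle\cdot\rangle$ for a sum over coordinates divided by $N$. Put $\nu=\langle v^2\rangle$, $\beta^2=\langle(1-s)^2\rangle$, $\tau=\langle1-s\rangle$ and
$$\mathsf H=\operatorname{diag}(1/v)+G'^T\operatorname{diag}(1/s-1)G'-\tau I .$$

*Step 1: $\mathsf H\succeq cI$ whp, for some $c>0$.* We use Gordon's inequality [14]. Let $g,h$ be standard Gaussian vectors. For compact index sets and continuous $y$ and $\Psi$,
$$\mathbb P\Big(\min_\xi\max_u\,[u^TGy(\xi)+\Psi(\xi,u)]<t\Big)\le2\,\mathbb P\Big(\min_\xi\max_u\Big[\frac{|y|\,g\cdot u-|u|\,h\cdot y}{\sqrt N}+\Psi(\xi,u)\Big]\le t\Big).$$

For $|x|^2=N$ write $x=\rho a+x^\perp$ with $x^\perp\perp a$, so that $G'x=\rho b+Gx^\perp$. Introduce a variable $z$ with $|z|\le C\sqrt N$. Enforce $z=G'x$ by a multiplier $u$ with $|u|\le K\sqrt N$. It then suffices to bound from below
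$$\langle x^2/v\rangle+\langle(1/s-1)z^2\rangle-\tau+K(d-e)_+, \tag{B1}$$
where
$$e=\langle hx^\perp\rangle,\qquad d^2=\langle(z-z^0)^2\rangle,\qquad z^0=\rho b+|x^\perp|g/\sqrt N .$$
With coordinatewise products, put $x'=x-e\,vh-\rho\,va/\nu$ and $z'=z-sz^0$. By the law of large numbers, (B1) equals, uniformly up to $o(1)$,
$$\langle x'^2/v\rangle+\langle z'^2/s\rangle+\rho^2(1-\lambda)/\nu+e^2-d^2+K(d-e)_+ .$$
For $K\ge2\sup d$, this is at least a positive multiple of
$$t^2:=\langle x'^2\rangle+\langle z'^2\rangle+\rho^2+(e-d)^2 .$$
But $1\le|e|\sqrt\nu+Ct+o(1)$, while $|e|\le d+t$ and $d\le\beta+Ct+o(1)$. Hence $1-\sqrt\lambda\le Ct+o(1)$, so $t$ is bounded below.

*Step 2: the posterior is dominated by a Gaussian.* Let $\mathcal S=\{||a|^2/N-1|\le N^{-1/8}\}$. Given $a$, the law of $G'$ differs from that of $G$ only through the law of $G'a=b$. So whp the density of $a$ given $G'$ is, on $\mathcal S$, proportional to $\exp(-a^T\mathsf Ha/2+o(N))$.

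Choose $\zeta$ so that $\Sigma=(\mathsf H+\zeta I)^{-1}$ is positive definite with trace $N$. Whp $\zeta$ is bounded.

The law $\mathcal N(0,\Sigma)$ gives $\mathcal S$ mass $e^{-o(N)}$. To see this, write $|a|^2$ as a weighted sum of $\chi^2_1$ variables. At most $\sqrt N$ of the weights exceed $\sqrt N$. Force those variables to lie within $N^{-1/8}/2$ of one, and apply Chebyshev's inequality to the rest. Therefore, for all sets $E$,
$$\mathbb P(a\in E\cap\mathcal S\mid G')\le e^{o(N)}\,\mathcal N(0,\Sigma)(E). \tag{B2}$$
In particular $a^T(\mathsf H+\zeta I)a=N+o(N)$. Direct computation with $G'a=b$ gives $a^T\mathsf Ha=N+o(N)$. Thus $\zeta\to0$, and $\|\Sigma\|\le2/c$ whp.

*Step 3.* The claim about $a\cdot y$ follows from (B2). Also by (B2), for any subspace of dimension at most $\delta N$, the projection of $a$ on it has squared norm $O(\delta N)$ with posterior probability $1-o(1)$.

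With posterior probability $1-o(1)$, the forms built from $G'$ take values $\theta+o(1)$ at $a$. Pick $a$ with both properties and subtract its projection. This proves attainability for $G'$.

The forms built from $G$ and $G'$ agree on a subspace of bounded codimension, so $\theta$ is attainable for $G$. Finally, the condition $\lambda<1$ is open. ∎

### B2. A Gaussian frame

For an $N\times k$ matrix $\mathsf X$, let $q(\mathsf X)$ be the Gram matrix of its columns for the form $q$. The random rotation in the next proof is in the spirit of [15].

**Lemma 8.** *Let $\theta$ be regular and $\eta>0$. For small $\delta>0$ and $k=\lfloor\delta N\rfloor$, there is a random $\mathsf X$ with two properties. First, up to $o(1)$ in total variation, the rows of $\binom{\mathsf X}{G\mathsf X}$ are independent, with law $\mathcal N(0,\theta_jI_k)$ on block $j$. Second, $\|q_A(\mathsf X)-\theta_AI\|\le\eta$ whp for each $A$.*

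*Proof.* Profiles near $(\theta_j)$ can be attained *exactly* by the block forms, in any subspace of small linear codimension. To do so, combine mutually orthogonal vectors that approximate the vertices of a simplex around the profile.

Choose linearly independent profiles $\theta^1,\dots,\theta^J$ near $(\theta_j)$, with average $(\theta_j)$. Construct $N\times k$ matrices $\mathsf X_0,\dots,\mathsf X_J$ one column at a time, keeping all columns orthogonal for all the forms. This uses codimension $O(k)$. We can arrange that $q_j(\mathsf X_l)=\theta^l_jI$ for $l\ge1$, and that $q(\mathsf X_0)$ is as close as we wish to $\theta I$ for every form.

Let $\mathsf W_j$ be independent $k\times k$ Wishart matrices with mean $I$, whose degrees of freedom are the block sizes. Whp $\|\mathsf W_j-I\|=O(\sqrt\delta)$. Fix a small $\eta'>0$ and solve
$$(1-\eta')\,q_j(\mathsf X_0)+\sum_{l\ge1}\theta^l_j\mathsf S_l=\theta_j\mathsf W_j,\qquad j\le J .$$
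If $\mathsf X_0$ is accurate enough and $\delta$ is small, each $\mathsf S_l$ is close to $\eta'I/J$, and so is positive definite. Then
$$\mathsf X=\sqrt{1-\eta'}\,\mathsf X_0+\sum_{l\ge1}\mathsf X_l\mathsf S_l^{1/2}$$
has $q_j(\mathsf X)=\theta_j\mathsf W_j$ and $q_A(\mathsf X)=\theta_AI+O(\eta')$.

Apply this construction to $O_2GO_1^T$, where $O_1,O_2$ are independent Haar rotations of the blocks, and then rotate back. The rotated matrix is independent of $(O_1,O_2)$, and all the forms are equivariant. Each block of $\binom{\mathsf X}{G\mathsf X}$ is then an independent Haar rotation of a matrix with Wishart Gram matrix. Such a block is Gaussian. ∎

### B3. Binary weights and exact labels

We now assume the following.

- The target $\theta$ is regular, and $X-G$ has bounded rank.
- $Xx=Gx$ whenever $(x,Gx)$ is orthogonal to a space $\mathcal L$ of bounded dimension. This space is independent of $G$, and its unit vectors have entries at most $n^{-1/2+o(1)}$.
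- A vector $\bar z=(\bar w,X\bar w)$ has bounded empirical moments of every order.
- Each coordinate $i\le n$ has a law $\pi_i$ with mean $\bar z_i$, the variance $\theta_j$ of its block, and uniformly bounded density.
- The laws of the weights live on a fixed compact subset of $\{1-\epsilon<|z|<1\}$.
- On the support of a pattern law, $|z-\bar z_\mu|\le B$ and $\sigma_\mu(\kappa^2-z^2)\ge(1+\bar z_\mu^2)/B$.

Both $\bar z$ and the laws may depend on $G$.

**Proposition 9.** *Fix $D$, $\eta$, the statistics, $B$ and the moment bounds. If $\epsilon$ is small enough in terms of these and $\alpha$, then whp there is a level-$D$ pseudo-student for which*

- *each loss statistic is within $\eta$ of $M^{-1}\sum_\mu\int V(z,\sigma_\mu)\,d\pi_\mu$;*
- *each spectral statistic is within $\eta$ of $\bar w^TA(X)\bar w/N+\theta_A$;*
- *$c\cdot w/N$ is within $\eta$ of $c\cdot\bar w/N$, for any one given $c\in\{\pm1\}^N$.*

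*Proof.* *The frame.* Take $\mathsf X$ from Lemma 8, with accuracy $\eta'$ much smaller than $\eta$. Let $\Gamma_i\sim\mathcal N(0,I_k)$ be the standardized rows of $\binom{\mathsf X}{G\mathsf X}$. Put $x=\mathsf Xv/\sqrt k$, and restrict $v$ to the subspace on which $(x,Gx)\perp\mathcal L$. Let $\gamma_i$ be the normalized projection of $\Gamma_i$ on this subspace.

The removed directions are nearly orthogonal vectors $\sum_lf_l\Gamma_l$, where $f$ is a unit vector with entries at most $n^{-1/2+o(1)}$. Their inner products with $\Gamma_i$ are at most $n^{1/2+o(1)}$. Hence
$$\gamma_i\cdot\gamma_j=\Gamma_i\cdot\Gamma_j/k+O(n^{-1+o(1)})\qquad(i\ne j).$$
The first two conditions of (3) follow from standard Gaussian estimates.

For the third, put $\xi_{ij}=(\Gamma_i\cdot\Gamma_j)^2/k-1$ and $\xi_{ii}=0$. Then $\mathbb E\operatorname{tr}(\xi/k)^4=o(1)$. Indeed, only $O(n^3)$ terms have a repeated index, and around a four-cycle the $\xi_{ij}$ are asymptotically independent and centred.

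Set $z=(\bar w+x,X(\bar w+x))$. On block $j$,
$$z_i=\bar z_i+(1+o(1))\sqrt{\theta_j}\,\gamma_i\cdot v .$$
Apply Theorem 2 to the standardized laws $\pi_i$. Take its constants large enough for all the degrees and multipliers used below, which are bounded independently of $N$.

For a multiplier $g$, write $\|p\|^2=\tilde{\mathbb E}[gp^2]$. Say that $F$ is *$t$-small* if $\|Fp\|\le t\|p\|$ for all $g$ and all $p$ of the degrees in use. Smallness adds under sums and multiplies under products. If $Q,Q_1$ are quadratic forms with $\pm Q\le Q_1$, then $Q_1^2-Q^2$ is a sum of squares, so $Q$ is as small as $Q_1$.

By Theorem 2(b), centred one-site averages are $o(1)$-small. These include $y\cdot x/N$ whenever $|y|=O(\sqrt N)$. Lemma 8 then makes $q_A(x)-\theta_A$ be $O(\eta')$-small, by comparison with a block form. Also, $A(X)-A(G)$ has bounded rank and norm. So the three conclusions hold for $\bar w+x$, with errors that are $O(\eta')$-small.

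*Rounding.* Given $v$, draw independent signs $w_i$ with means $z_i$. Averaging over them maps polynomials in $(w,v)$ to polynomials in $v$. This extends $\tilde{\mathbb E}$, and $w_i^2=1$ holds exactly.

Put $e_i=w_i-z_i$ and $\Delta_i=1-z_i^2$, so that $e_i^2=\Delta_i-2z_ie_i$. For $p=\sum_Up_U(v)\prod_{i\in U}e_i$,
$$\|p\|^2=\sum_U\tilde{\mathbb E}\Big[g\,p_U^2\prod_{i\in U}\Delta_i\Big]\ge0 .$$

Let $\zeta=\sum_ic_ih_ie_i$, with real $c_i$ and $h_i\in\{1,z_i\}$. The coefficient of $\prod_{i\in U}e_i$ in $\zeta p$ is
$$\sum_{i\in U}c_ih_i\,p_{U\setminus i}+\sum_{i\notin U}c_ih_i\Delta_i\,p_{U\cup i}-2p_U\sum_{i\in U}c_ih_iz_i .$$
Apply Cauchy–Schwarz to each sum, and use the multipliers $2\epsilon-h_i^2\Delta_i$ and $1-h_i^2z_i^2$. This shows that $\zeta$ is $C(\sqrt\epsilon\,|c|_2+|c|_\infty)$-small, where $C$ depends only on the degree.

It follows that each $(Xe)_\mu$ is $O(\sqrt\epsilon)$-small and that $|e|^2/N$ is $O(\epsilon)$-small. So rounding changes each loss statistic, and the linear one, by an $O(\sqrt\epsilon)$-small term. The same holds for a spectral statistic, whose change lies between the quadratic forms
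$$\pm\, C\big(\epsilon^{-1/2}|e|^2+\epsilon^{1/2}|\bar w+x|^2\big)/N .$$

Finally, divide the $\mu$-th constraint (1) by $1+\bar z_\mu^2$. It becomes a multiplier plus $1/(2B)+F_\mu$, where $F_\mu$ is $O(\sqrt\epsilon)$-small. Each of the other constraints has the form $\eta+F$.

So every product of at most $D$ constraints is a sum of terms $g\prod_l(t_l+F_l)$ with $t_l>0$. We may assume that each $F_l$ is $t_l/(4D)$-small. By Cauchy–Schwarz,
$$\tilde{\mathbb E}\Big[g\prod_l(t_l+F_l)\,p^2\Big]\ge\Big(2-\big(1+\tfrac1{4D}\big)^D\Big)\prod_lt_l\;\|p\|^2\ge0 .\qquad∎$$

## Appendix C: Proofs of Theorems 1, 3 and 4

### C1. Exposing the metastable state

The function $\hat R-\mathcal F(\hat R)$ is nonpositive on $[0,\hat R_*]$, and it takes positive values arbitrarily close to $\hat R_*$. By Sard's theorem, choose a small regular value $\delta>0$. Its first preimage $\hat R_\infty$ is close to $\hat R_*$ and satisfies $\mathcal F'(\hat R_\infty)<1$. The sequence
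$$\hat R_1=\delta,\qquad\hat R_{j+1}=\delta+\mathcal F(\hat R_j)$$
increases strictly to $\hat R_\infty$. Write
$$R_j=\psi(\hat R_j),\quad h^j=h_{\hat R_j},\quad m^j=\tanh h^j,\quad\omega^j=\omega_{R_j},\quad u^j=u_{R_j},\quad\zeta^j=B_{\hat R_{j+1}}-B_{\hat R_1},$$
with $u^0=\zeta^0=0$. Fix a number $t$ of steps.

The families $(W,m^1,\dots,m^t)$ and $(g,\omega^1,\dots,\omega^t)$ have the same nonsingular Gram matrix. Gram–Schmidt turns them into $e^0,\dots,e^t$ and into independent standard Gaussians $Y^0,\dots,Y^t$. Likewise $\alpha\,\mathbb Eu^ju^l=\mathbb E\zeta^j\zeta^l$. Gram–Schmidt turns $u^1,\dots,u^{t-1}$, with inner product $\alpha\mathbb E$, into $f^1,\dots,f^{t-1}$. It turns the $\zeta^l$ into standard Gaussians $Z^l$.

Take $N$ independent copies of the weight variables and $M$ of the pattern variables. We use the same letters for the resulting vectors, with $w_0=W$. Let $\hat e^j$ and $\hat f^l$ be the Euclidean orthonormalizations of the $e^j$ and the $f^l$. Let $P_j$ project off $\hat f^1,\dots,\hat f^{j-1}$, and let $Q_l$ project off $\hat e^0,\dots,\hat e^l$. With an independent $G$, define
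$$X=\frac1{\sqrt N}\sum_{j=0}^tP_jY^j(\hat e^j)^T+\frac1{\sqrt N}\sum_{l=1}^{t-1}\hat f^l(Q_lZ^l)^T+P_tGQ_t .$$

Reveal the variables in the order $(W,B_{\hat R_1}),Y^0,Y^1,Z^1,Y^2,\dots$. Each direction is then determined before its Gaussian vector is drawn. By the usual Gaussian conditioning argument [16], $X$ has independent $\mathcal N(0,1/N)$ entries and is independent of $w_0$. Also $Xw_0=g$. So this is the teacher-student model.

We have $Xx=Gx$ whenever $x$ is orthogonal to all $e^j$ and $Z^l$, and $Gx$ is orthogonal to all $f^l$. These vectors are i.i.d. samples of variables with all moments finite. The conditions of Appendix B3 on $X$ therefore hold.

Gaussian integration by parts shows that $m^j$ projects on the span of the $\zeta^l$ as $(1-R_j)\zeta^{j-1}$. The Brownian bridge formula shows that $u^j$ projects on the span of $g$ and the $\omega^l$ as $\phi(R_j)(g-\omega^j)$. By the law of large numbers, up to errors of norm $o(\sqrt N)$,
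$$Xm^j=\omega^j+(1-R_j)u^{j-1}\quad(j\le t),\qquad X^Tu^j=h^{j+1}-h^1-\alpha\phi(R_j)m^j\quad(j<t). \tag{C1}$$

Call the vectors $h^j,m^j,\omega^j,u^j$ ($j\le t$) and the labels *public*. Put
$$m=m^t,\qquad\bar g=\omega^t+(1-R_t)u^t,\qquad a=w_0-m,\qquad b=g-\bar g .$$
Given the public variables, the coordinates of $a$ and $b$ are independent and centred. By (C1) and the martingale property of $u^j$,
$$|Xm-\bar g|=|Xa-b|\le(\epsilon_t+o(1))\sqrt N,\qquad\epsilon_t^2=\hat R_{t+1}-\hat R_t\to0 . \tag{C2}$$

Let $Q$ project off $m^1,\dots,m^t$, and let $P=P_t$. Then
$$X=X(I-Q)+(I-P)XQ+PXQ .$$
By (C1), the first two terms add up to a matrix $X_0$ built from public vectors, up to $o(1)$ in operator norm. Moreover $Q-Q_t$ is the projection on $Qw_0=a+o(\sqrt N)$. With (C2) this gives
$$\Big\|X-X_0-P\Big(G+\frac{(b-Ga)a^T}{|a|^2}\Big)Q\Big\|\le C\epsilon_t+o(1), \tag{C3}$$
where $C$ does not depend on $t$.

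### C2. Means and one-site laws

The *type* of a weight is $m_i$, and that of a pattern is $(\omega^t_\mu,\sigma_\mu)$. The type determines the conditional law of $w_{0i}$ or $g_\mu$. We approximate these laws by laws that meet the conditions of Appendix B3. Take $\Omega$ large and then $\rho>0$ small.

For a pattern type with $|\omega|\le\Omega$, truncate the conditional law to a compact subset of the open region allowed by the label. Tilt it slightly so that its mean is $(1-\rho)\bar g$. Multiplying the density by a quadratic polynomial close to one lets us vary the mean and variance freely in a neighbourhood. By compactness, finitely many base laws serve all these types, for all large $t$.

For $|\omega|>\Omega$, use the uniform law on a short interval of fixed length around the prescribed mean. This respects the label. Indeed, $|\bar g|\le\kappa$ when $\sigma=1$, and $|\bar g|$ is large when $\sigma=-1$.

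These choices fix $B$, and hence an $\epsilon<\rho$ for Proposition 9. Treat the weight types by the same compactness argument, with means $(1-\rho)m_i$ and supports in $\{1-\epsilon<|z|<1\}$.

We obtain finitely many blocks determined by the types, a variance $\theta_j$ for each, and a number $\eta_1>0$. Admissible laws exist for *any* means within $\eta_1$ of $(1-\rho)(m,\bar g)$ in every coordinate. Their moments up to any fixed order are as close as we wish to the conditional moments, in mean square over the types. By (2), the parameter $\lambda$ is close to $\mathcal F'(\hat R_\infty)<1$. Lemma 7 makes $\theta$ regular.

It remains to make the means satisfy the linear relation exactly. We use a Kashin-type inequality: for some $c>0$ depending only on $\alpha$, whp
$$|y|_1+|X^Ty|_1\ge c\sqrt N\,|y|\qquad\text{for all }y\in\mathbb R^M .$$
Indeed, a unit vector with $|y|_1\le c\sqrt N$ lies within $O(\sqrt c)$ of a net of $cN$-sparse unit vectors, of size $e^{O(c\log(1/c))N}$. Each net point satisfies $|X^Ty|_1\ge\sqrt N/2$ with probability $1-e^{-c'N}$, where $c'$ is absolute. A union bound and $\|X\|=O(1)$ give the claim.

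By duality, every $y\in\mathbb R^M$ can be written as $Xd+d'$ with $|d|_\infty,|d'|_\infty\le|y|/(c\sqrt N)$. Apply this to $y=(1-\rho)(\bar g-Xm)$, and set $\bar w=(1-\rho)m+d$. Choose $t$ last. By (C2), the vector $(\bar w,X\bar w)$ is within $\eta_1$ of $(1-\rho)(m,\bar g)$ in every coordinate.

Proposition 9 now applies with $c=w_0$. Its overlap is close to $m\cdot w_0/N\to R_t$, and hence to $R_*$. Its loss statistics are close to $\mathbb EV(g,\sigma)$, and hence to the teacher's.

### C3. Spectral statistics

To finish Theorem 1 we must show that
$$w_0^TA(X)w_0/N\approx m^TA(X)m/N+\theta_A . \tag{C4}$$
Here $\approx$ denotes an error that the choices above make arbitrarily small.

Let $(a',b')$ be independent Gaussian vectors with the block variances $\theta_j$. On each block, both $(a,b)$ and $(a',b')$ are asymptotically orthogonal to the public vectors. Their block norms agree up to a small total error. So there are block rotations $O_1,O_2$, independent of $G$, that fix every public vector and send $(a,b)$ close to $(a',b')$.

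Let $G'$ be the matrix of Appendix B1 built from $O_2GO_1^T$ and $(a',b')$. Put $X'=X_0+PG'Q$. By (C3), $O_2XO_1^T\approx X'$ in operator norm. Therefore
$$\frac{w_0^TA(X)w_0}N\approx\frac{(m+a')^TA(X')(m+a')}N,\qquad\frac{m^TA(X)m}N\approx\frac{m^TA(X')m}N .$$
Given the public variables, $A(X')m$ is a function of $G'$. So is $A(X')-A(G')$, which has bounded rank and norm. By Lemma 7 the cross term vanishes, and $a'^TA(X')a'/N\to\theta_A$. This proves (C4) and Theorem 1. ∎

### C4. Random labels

Here we take $X=G$ and $\bar w=0$. The blocks are the weights and the two label classes; an empty class is omitted.

*Proof of Theorem 3.* (a) Give the weights a symmetric law close to $\pm1$. Give the patterns symmetric truncations of the law of $g$ given $\sigma$. Then $\lambda$ is close to $\alpha/\alpha_c^{(2)}<1$.

Apply the argument of Appendix C3 to a teacher instance, with $m=0$, $X_0=0$, $P=I$ and $Q=I$. It shows that $\theta_A\approx S_*$ for each spectral statistic. Lemma 7 and Proposition 9 give the result.

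(b) We use the following facts from [12, 13] about $\mathsf D=t_+X_+^TX_++t_-X_-^TX_-$, where $\max t_\pm>0$. For any label channel, the two largest eigenvalues converge. The limit $e$ of the second depends only on $\alpha$, $t_\pm$ and the label frequencies. The limit $e'$ of the first exceeds $e$ exactly when the top eigenvector has a positive limiting squared overlap $\varrho$ with the teacher. For the symmetric Perceptron with $\alpha>\alpha_c^{(2)}$, one can choose $t_\pm$ so that this happens.

With random labels the overlap vanishes, so the top eigenvalue tends to $e$. Choose $c$ so that $\mathsf D+c\succeq I$ whp in both models, and take $A=(\mathsf D+c)^\ell$. For large $\ell$,
$$S_*\ge\varrho\,(e'+c)^\ell>(e+c)^\ell .$$
With random labels, every level-one pseudo-student has $\tilde{\mathbb E}S\le\|A\|=(e+c)^\ell+o(1)$. ∎

*Proof of Theorem 4.* Let $\alpha_+=\alpha p_+$ and $\alpha_-=\alpha(1-p_+)$. By the Marchenko–Pastur law, the limiting spectrum of $X_\pm^TX_\pm/\alpha_\pm$ has convex hull
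$$\big[(1-\alpha_\pm^{-1/2})_+^2,\ (1+\alpha_\pm^{-1/2})^2\big].$$
The extreme eigenvalues converge to these endpoints.

Sum the constraints (1) over each class. Level-one feasibility forces $\kappa^2$ to be at least the lower endpoint for class $+$, and at most the upper endpoint for class $-$. One of these conditions fails when $\alpha>\alpha_{\rm ref}$.

Now let $\alpha<\alpha_{\rm ref}$, so that both conditions hold strictly. For $s$ in the limiting spectrum of class $+$, take a space of small linear dimension spanned by eigenvectors with eigenvalues near $s$. On this space, the independent matrix $X_-/\sqrt{\al_-}$ is nearly an isometry. Hence the profile $(1,s,1)$ is attainable. The same argument applies to $(1,1,s)$ and class $-$.

By convexity, the attainable cone has an interior point $(1,s_+,s_-)$ with $s_+<\kappa^2<s_-$. Give the patterns symmetric laws near $\pm\sqrt{s_\pm}$ with these variances. Give the weights a symmetric law close enough to $\pm1$ that the profile stays in the interior. Proposition 9 completes the proof. ∎
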